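# Graph-Independent Gain Bounds for Optimal Steady-State Regulation with Real-Time Gradients, Exact for a Common Well-Damped Tracker

Claude

*Autonomous unpublished manuscript*

**Abstract**: A high-gain controller of Tang steers high-order linear agents to the solution of a resource allocation problem, using only gradients measured at their current outputs. It is known to work when its time-scale parameter is below an unspecified threshold, which may depend on the whole network. We find this threshold in closed form when the agents share a curvature bound and a Hurwitz tracking polynomial that has degree at most two or whose squared magnitude has nonnegative coefficients. Real-rooted and Butterworth polynomials of every degree qualify. The threshold is then the same for every connected undirected weighted graph, and among all smooth strongly convex costs the worst is a quadratic. For arbitrary Hurwitz polynomials from a fixed finite set, we prove a positive lower bound that is independent of the graph. When these polynomials belong to the above class, the bound is asymptotically exact for large curvature. Counterexamples mark the limits of the exact formula.

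**Keywords**: optimal steady-state regulation, real-time gradient, time-scale separation, Zames–Falb multiplier, Kalman conjecture

## 1 Introduction

In distributed optimal steady-state regulation, a network of dynamic agents must bring its outputs to the solution of a resource allocation problem whose data are private. Tang [1] solved this problem for linear agents with external disturbances by the embedded design of [2], in which each agent tracks the output of a primal-dual signal generator. If an agent can measure its gradient only at its actual output, the tracking error feeds back into the generator. For this case, Theorem 3 of [1] uses singular perturbations to show that a tracker with time scale $\varepsilon$ works for all $\varepsilon$ below some $\varepsilon^*>0$.

We ask what $\varepsilon^*$ is. If it depends on the graph, the agents cannot tune their controllers from local data. There is reason to expect such a dependence. With identical quadratic costs, a small Laplacian eigenvalue $\mu>0$ gives the generator a mode with decay rate of order $\mu^2$. On a path with $N$ nodes this is of order $N^{-4}$, which leaves little margin for a perturbation argument.

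The earlier results known to us give sufficient conditions. This is the case for the embedded designs [1–3] and for the explicit time-scale bounds in feedback optimization [4, 5]. A matrix inequality test for a given plant appears in [6]. In [7], time-scale separation is avoided when the cost is sufficiently convex in the input. Graph-independent stability certificates for other networks were developed in [8, 9].

An exact answer also requires deciding whether quadratic costs are the worst, which is an instance of Kalman's problem. For one nonlinearity, Kalman's conjecture holds up to order three, where first-order multipliers suffice, and fails from order four on [10–12]. Our closed loop has $N$ nonlinearities and order $N(r+3)-1$, where $r$ is the relative degree.

The contributions are as follows.

- For a common curvature bound and a common *admissible* tracking polynomial (Definition 1), we determine $\varepsilon^*$ exactly over all costs allowed in [1]. It does not depend on the size, topology or weights of the network, or on the modulus of strong convexity (Theorem 1).
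- For different Hurwitz polynomials from a fixed finite set, we give a sufficient condition that each agent can check without knowing the graph. For admissible polynomials, this condition is also necessary on every graph to first order in $\varepsilon$ (Theorem 2).
- We show that the exact formula can fail for a resonant cubic, for two different admissible polynomials, and after any reduction of the generator's proportional consensus gain (Section 6).

We use the multipliers of Popov and Zames–Falb [13] and the homotopy argument of Megretski and Rantzer [14]. The new step is a multiplier that works up to the linear stability boundary for all Laplacian eigenvalues at once.

Section 2 formulates the problem, and Section 3 converts it to a frequency inequality. Section 4 proves the exact formula, and Section 5 treats different polynomials. Sections 6 and 7 contain examples and conclusions.

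*Notations:* $j=\sqrt{-1}$, $\partial=d/dt$, $\mathrm{He}\,Z=(Z+Z^*)/2$, and $\mathbf 1$ is the all-one vector. For signals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\mathcal L_2$.

## 2 Problem formulation

As in [1], consider the single-input single-output agents
$$\dot{\mathbf x}_i=A_i\mathbf x_i+B_iu_i+E_iw_i,\qquad y_i=C_i\mathbf x_i,\qquad \dot w_i=S_iw_i,\qquad i=1,\dots,N.$$
Agent $i$ is minimum-phase with relative degree $r_i\ge1$, and $(E_i,S_i)$ is observable. The outputs should converge to the minimizer $y^*$ of $\sum_if_i(y_i)$ subject to $\sum_iy_i=\sum_id_i$.

**Assumption 1.** The communication graph is undirected and connected, with arbitrary positive edge weights. Its Laplacian is $L$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, with $\inf f_i''>0$ and $f_i''\le\bar h_i$.

The reduced-order observer of [1] supplies an estimate $\eta_i$ of $w_i$. Its error $\tilde\eta_i=\eta_i-w_i$ obeys an autonomous, exponentially stable linear equation.

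Each agent chooses a monic Hurwitz *tracking polynomial* $p_i(s)=\sum_{k=0}^{r_i}c_{ik}s^k$. With $F_{i0}=0$ and $F_{i,k+1}=F_{ik}S_i+C_iA_i^kE_i$, the controller of [1, Theorem 3] is
$$\begin{aligned}
u_i&=\frac{c_{i0}z_i-\sum_{k=0}^{r_i}c_{ik}\varepsilon^k(C_iA_i^k\mathbf x_i+F_{ik}\eta_i)}{\varepsilon^{r_i}C_iA_i^{r_i-1}B_i},\\
\dot z_i&=-f_i'(y_i)+\lambda_i,\qquad \dot\lambda=-L\lambda-Lv+d-z,\qquad \dot v=L\lambda .
\end{aligned}\tag{1}$$
The formula printed in [1] has the observer's internal state in place of $\eta_i$. We read it as the estimate, in line with Theorem 1 there.

Fix the agents, the graph, the $p_i$ and the $\bar h_i$. Call $\varepsilon$ *safe* if $y(t)\to y^*$ exponentially for all costs satisfying Assumption 2, all $d$ and all initial conditions. We study
$$\varepsilon^*=\sup\{\bar\varepsilon:\ \text{every }\varepsilon\in(0,\bar\varepsilon)\text{ is safe}\}.$$

**Definition 1.** A real Hurwitz polynomial $p$ is *admissible* if $\deg p\le2$, or if $|p(j\omega)|^2$ has nonnegative coefficients as a polynomial in $\omega^2$.

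**Remark 1.** The coefficient condition is preserved by products. It holds for linear factors, for quadratic factors with damping ratio at least $1/\sqrt2$, and for Butterworth polynomials.

## 3 Lur'e Form and Problem Conversion

Differentiating $y_i$ along (1) gives
$$p_i(\varepsilon\partial)y_i=p_i(0)z_i-\sum\nolimits_kc_{ik}\varepsilon^kF_{ik}\tilde\eta_i .$$
At equilibrium, $y=z=y^*$, all $\lambda_i$ equal the common value of $f_i'(y_i^*)$, and $Lv=d-y^*$. Let $\xi$ collect the deviations from equilibrium of $y_i,\dots,y_i^{(r_i-1)}$, of $z$ and $\lambda$, and of the part of $v$ orthogonal to $\mathbf 1$. Then
$$\dot\xi=\mathsf A\xi-\mathsf B\varphi(\bar y)+e,\qquad \bar y=\mathsf C\xi=y-y^*,\tag{2}$$
where $\varphi_i(\bar y_i)=f_i'(y_i^*+\bar y_i)-f_i'(y_i^*)$ and $e$ is linear in $\tilde\eta$.

Put $P_i(s)=p_i(\varepsilon s)/p_i(0)$ and $\mathbf P=\mathrm{diag}(P_i)$. Then $\mathsf C(sI-\mathsf A)^{-1}\mathsf B=\mathbf P(s)^{-1}M(s)$, where $M(s)$ acts on the eigenspace of $L$ with eigenvalue $\mu$ as
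$$M_\mu(s)=\Big(s+\frac{s}{s^2+\mu s+\mu^2}\Big)^{-1}=\frac1s\Big(1-\frac1{s^2+\mu s+\mu^2+1}\Big).\tag{3}$$
In particular, $M(s)$ is a normal matrix and $M_0(s)=s/(s^2+1)$.

Consider quadratic costs with curvatures $h_i\in(0,\bar h_i]$. If
$$\det\big(I+\mathbf P(j\omega)^{-1}M(j\omega)\,\mathrm{diag}(h_i)\big)=0\quad\text{for some }\omega>1,\tag{4}$$
then (2) has a solution with $e=0$ and a nonzero sinusoidal output $\bar y$. So $\varepsilon$ is not safe.

For the opposite direction, call $\Pi$ a *multiplier* if $\Pi(j\omega)-1$ is a finite nonnegative combination of $\omega^2/(1+\omega^2)$ and functions $j\omega/(1+bj\omega)$ with $b\ge0$. Every multiplier has $\mathrm{Re}\,\Pi\ge1$. The next lemma is a version of the classical criterion [13, 14]. We give its proof because $\mathsf A$ has imaginary eigenvalues and we need exponential convergence.

**Lemma 1.** *Suppose Assumption 1 holds and $\mathrm{Re}\,P_i(j)>0$ for all $i$. Suppose there are multipliers $\Pi_i$ and numbers $0\le\theta_i<1/\bar h_i$ such that*
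$$\mathrm{diag}(\theta_i\,\mathrm{Re}\,\Pi_i)+\mathrm{He}\big(\mathrm{diag}(\Pi_i/P_i)\,M\big)\succeq0\tag{5}$$
*at $s=j\omega$ for all $\omega>0$, $\omega\neq1$. Then $\varepsilon$ is safe.*

**Proof.** We first show that $\mathsf A_\sigma=\mathsf A-\sigma\mathsf B\mathsf C$ is Hurwitz for small $\sigma>0$. The matrix $\mathsf A$ is block triangular, and its tracking blocks are Hurwitz. Its generator blocks have characteristic polynomial $s^2+1$ for $\mu=0$ and $s(s^2+\mu s+\mu^2+1)$ for $\mu>0$. So the only eigenvalues outside the open left half-plane are the simple eigenvalues $\pm j$ and the semisimple eigenvalue $0$ of multiplicity $N-1$.

To first order, these eigenvalues move by $-\sigma$ times the nonzero eigenvalues of the corresponding residues of $\mathbf P^{-1}M$. The residue at $0$ is $L^2(I+L^2)^{-1}$, which has $N-1$ positive eigenvalues. The residue at $j$ is $\mathbf P(j)^{-1}\mathbf 1\mathbf 1^{\mathrm T}/(2N)$, whose nonzero eigenvalue $\sum_iP_i(j)^{-1}/(2N)$ has positive real part. This proves the claim. Fix such a $\sigma$ with $\sigma\le\min_i\inf f_i''$.

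Next, for $\tau\in[0,1]$, replace $\varphi$ in (2) by $\varphi_\tau(\bar y)=(1-\tau)\sigma\bar y+\tau\varphi(\bar y)$. Take $\xi(0)=0$ and any $e\in\mathcal L_2$, and suppose that $\xi\in\mathcal L_2$. Extend all signals by zero to $t<0$ and put $g=\varphi_\tau(\bar y)$. Then $\bar y$, $g$ and their derivatives lie in $\mathcal L_2$. We claim that
$$\|\xi\|\le c_1\|e\|\tag{6}$$
with $c_1$ independent of $\tau$ and $e$.

Choose $\theta_i'\in(\theta_i,1/\bar h_i)$ and let $q_i=\bar y_i-\theta_i'g_i$. The map $\bar y_i\mapsto q_i$ is increasing and bi-Lipschitz. Hence $g_i=\Psi_i'(q_i)$ for a convex function with $0\le\Psi_i(q)\le cq^2$. It follows that $\langle g_i,q_i\rangle\ge0$ and $\langle g_i,\dot q_i\rangle=0$. For every shift $t_0$, convexity also gives
$$\int g_i(t)\big(q_i(t)-q_i(t-t_0)\big)dt\ge\int\big(\Psi_i(q_i(t))-\Psi_i(q_i(t-t_0))\big)dt=0 .$$
Averaging over $t_0$ with the densities $b^{-1}e^{-t_0/b}$ on $t_0>0$ and $e^{-|t_0|}/2$ on $\mathbb R$ covers the remaining terms of a multiplier. Thus $\langle g_i,\Pi_iq_i\rangle\ge0$, that is,
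$$\langle g_i,\Pi_i\bar y_i\rangle\ge\theta_i'\langle g_i,\Pi_ig_i\rangle.\tag{7}$$

Let $\dot\xi^e=\mathsf A_\sigma\xi^e+e$ with $\xi^e(0)=0$, and put $y^e=\mathsf C\xi^e$ and $\tilde g=g-\sigma y^e$. Then $\|y^e\|+\|\dot y^e\|\le c\|e\|$, and $\partial(\xi-\xi^e)=\mathsf A(\xi-\xi^e)-\mathsf B\tilde g$. So $\bar y-y^e=-\mathbf P^{-1}M\tilde g$ at almost every frequency, and (5) yields
$$\sum_i\langle\tilde g_i,\Pi_i(\bar y_i-y_i^e)\rangle\le\sum_i\theta_i\langle\tilde g_i,\Pi_i\tilde g_i\rangle .$$
We have $|\Pi_i(j\omega)|\le c(1+|\omega|)$ and $\|\bar y\|\le\|g\|/\sigma$. Hence, after expanding, each term that contains $y^e$ is at most $c\|e\|(\|e\|+\|g\|)$ in absolute value. By (7) and $\mathrm{Re}\,\Pi_i\ge1$,
$$\min_i(\theta_i'-\theta_i)\,\|g\|^2\le c\|e\|(\|e\|+\|g\|).$$
Therefore $\|g\|\le c\|e\|$, and (6) follows from $\dot\xi=\mathsf A_\sigma\xi-\mathsf B(g-\sigma\bar y)+e$.

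Call $\tau$ good if every $e\in\mathcal L_2$ gives $\xi\in\mathcal L_2$. The value $\tau=0$ is good. For good $\tau$, causality gives (6) on every finite time interval. Treating $\mathsf B(\varphi_\tau-\varphi_{\tau'})(\bar y)$ as part of the input, we see that the solution for $\tau'$ satisfies
$$\|\xi\|\le c_1\|e\|+c_2|\tau-\tau'|\,\|\xi\|$$
on every finite interval, with a fixed $c_2$. So $\tau'$ is good when $c_2|\tau-\tau'|\le1/2$, and finitely many steps reach $\tau=1$.

Finally, take any closed-loop solution and let $\zeta=(\xi,\tilde\eta)$. The state $\xi(t)$ can be reached from $0$ along a straight line in unit time, by an input $e$ of norm at most $c|\xi(t)|$. Applying (6) to this path followed by the solution gives
$$V(t):=\int_t^\infty|\zeta|^2\le c|\zeta(t)|^2=-c\dot V(t).$$
So $V$ decays exponentially. Since $|\dot\zeta|\le c|\zeta|$, we also have $|\zeta(t)|^2\le c'V(t)$, which completes the proof. ∎

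In verifying (5), we use only the following facts about the graph. Throughout, put $X=\omega-1/\omega$, so that $M_0(j\omega)=-j/X$.

**Lemma 2.** *Let $\mu\ge0$, $\omega>0$ and $\omega\ne1$. At $s=j\omega$:*

1. *$\mathrm{Re}\,M_\mu\ge0$.*
2. *If $\omega<1$, then $\mathrm{Im}\,M_\mu\le-1/X$.*
3. *If $\omega>1$, then $\mathrm{Im}\,M_\mu\le0$ and $|M_\mu|\le1/X$.*
4. *$|M_\mu-M_0|\le 2/(\omega|1-\omega^2|)$.*

**Proof.** Let $\Lambda=1-\omega^2+\mu^2+j\mu\omega$. By (3),
$$\mathrm{Re}\,M_\mu=\mu/|\Lambda|^2,\qquad \mathrm{Im}\,M_\mu=(\mathrm{Re}\,\Lambda^{-1}-1)/\omega .$$
The first formula gives item 1. If $\omega<1$, then $|\Lambda|\ge1-\omega^2$, and the second gives item 2.

With $\rho=\mu/\omega$, (3) also gives
$$\frac1{M_\mu}=jX+\frac{\rho+j\rho^4}{\omega\,[\rho^2+(1-\rho^2)^2]}.\tag{8}$$
For $\omega>1$, the imaginary part is at least $X>0$, which proves item 3.

For item 4, write
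$$M_\mu-M_0=\frac{\vartheta}{j\omega(1-\omega^2)\Lambda},\qquad\vartheta=\mu^2+j\mu\omega .$$
If $\mu\le\omega$, then $|\vartheta|^2\le2\mu^2\omega^2\le2|\Lambda|^2$. If $\mu>\omega$, then $|\vartheta|^2\le2\mu^4$ and $|\Lambda|^2\ge(\mu^2-\omega^2)^2+\mu^2\omega^2\ge\frac34\mu^4$. In both cases $|\vartheta|\le2|\Lambda|$. ∎

## 4 The Exact Threshold

Let $p$ be a Hurwitz polynomial of degree at least two. Define
$$\nu=\min\{\omega>0:\mathrm{Re}\,p(j\omega)=0\},\qquad m=\frac{|p(j\nu)|}{p(0)},\qquad H(\varepsilon)=m\Big(\frac\nu\varepsilon-\frac\varepsilon\nu\Big).\tag{9}$$
Fix $0<\varepsilon<\nu$, put $P(s)=p(\varepsilon s)/p(0)$, and write
$$P(j\omega)=R(x)+j\omega J(x),\qquad Q(x)=|P(j\omega)|^2=R^2+xJ^2,\qquad x=\omega^2 .$$

We use the following classical facts, which come from the Hermite–Biehler theorem [15, Ch. XV]. The phase of $P(j\omega)$ increases strictly. The zeros of $R$ and $J$ are simple, positive and interlacing, and the smallest is a zero of $R$. If $x_0<x_1<\cdots$ are the zeros of $R$, then
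$$\frac{J(x)}{R(x)}=\gamma_\infty+\sum_{k\ge0}\frac{\gamma_k}{x_k-x},\qquad\gamma_k>0,\quad\gamma_\infty\ge0 .\tag{10}$$
Set $x_1=\infty$ if $R$ has only one zero. Note that
$$x_0=\nu^2/\varepsilon^2>1,\qquad\gamma_0=-J(x_0)/R'(x_0),\qquad H=H(\varepsilon)=(x_0-1)J(x_0).$$

The multiplier is built from the function
$$\Omega(x)=\frac{xJ(x)-(x-1)Q(x)/H}{R(x)} .$$
Its numerator vanishes at $x_0$, so $\Omega$ is smooth on $[0,x_1)$. Also $\Omega(1)=J(1)/R(1)>0$.

**Lemma 3.** *If $p$ is admissible, then $Q$ is nondecreasing on $[x_0,\infty)$, the function $\Omega$ is convex on $[0,x_1)$, and*
$$\Omega(1)<\Omega(x_0)\le x_0\,\Omega(1).\tag{11}$$

**Proof.** L'Hôpital's rule gives
$$\frac{\Omega(x_0)}{x_0}=\gamma_0\Big(\frac1{x_0-1}+\frac{J'(x_0)}{J(x_0)}\Big).\tag{12}$$
All zeros of $J$ exceed $x_0$, so $J'(x_0)/J(x_0)\le0$. By (10), $\gamma_0/(x_0-1)\le\Omega(1)$. This proves the second inequality in (11).

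If $\deg p=2$, then $R=1-x/x_0$ and $J$ is constant. Thus $Q$ increases beyond $x_0$, and
$$H\Omega=(1-x)(1-x/x_0)+x_0J^2x .$$
This function is convex, and $\Omega(x_0)=x_0\Omega(1)>\Omega(1)$.

Otherwise $Q$ has nonnegative coefficients, so it is nondecreasing on $[0,\infty)$. The function
$$G(x)=\frac{(x_0-x)Q(x)}{R(x)}=x_0\,Q(x)\prod_{k\ge1}\Big(1-\frac x{x_k}\Big)^{-1}$$
is then a nonconstant power series with nonnegative coefficients, convergent for $|x|<x_1$. It satisfies $(x_0-1)G(x_0)=Hx_0\gamma_0$. Substituting (10) into
$$\Omega=\frac{xJ}{R}+\frac{(x-1)G}{H(x-x_0)}$$
and cancelling the two poles at $x_0$ gives
$$\Omega(x)=-\gamma_0+\gamma_\infty x+\sum_{k\ge1}\frac{\gamma_kx}{x_k-x}+\frac1H\Big[G(x)+(x_0-1)\frac{G(x)-G(x_0)}{x-x_0}\Big].$$
Every term after $-\gamma_0$ is a power series with nonnegative coefficients on $[0,x_1)$. Hence $\Omega$ is convex and strictly increasing there. ∎

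**Lemma 4.** *Let $p$ be admissible with $\deg p\ge2$, and let $0<\varepsilon<\nu$. There are $a>b\ge0$ such that $\Pi(s)=(1+as)/(1+bs)$ is a multiplier, $\Pi(j)/P(j)$ is real, and*
$$\frac{\mathrm{Re}\,\Pi}{H}+\mathrm{Re}\,\frac{\Pi M_\mu}{P}\ge0\tag{13}$$
*at $s=j\omega$ for all $\mu\ge0$ and all $\omega>0$, $\omega\ne1$.*

**Proof.** Choose $\alpha,\beta$ so that $T(x)=1/(\alpha+\beta x)$ satisfies $xT(x)=\Omega(x)$ at $x=1$ and $x=x_0$:
$$\alpha=\frac{x_0}{x_0-1}\Big(\frac1{\Omega(1)}-\frac1{\Omega(x_0)}\Big),\qquad\beta=\frac1{x_0-1}\Big(\frac{x_0}{\Omega(x_0)}-\frac1{\Omega(1)}\Big).$$
By (11), $\alpha>0$ and $\beta\ge0$. Let $a>b\ge0$ solve $a-b=1/\alpha$ and $ab=\beta/\alpha$. Then $\Pi=1+(a-b)s/(1+bs)$ is a multiplier, and $\Pi(j\omega)=(1+j\omega T)\,\mathrm{Re}\,\Pi(j\omega)$.

Put
$$k(\omega)=\frac{1+j\omega T(x)}{P(j\omega)},\qquad\text{so that}\qquad\mathrm{Im}\,k=\frac{\omega(TR-J)}{Q}.$$
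Since $T(1)=J(1)/R(1)$, the number $k(1)$ is real. It remains to prove that $\mathrm{Re}(kM_\mu)\ge-1/H$.

We begin with $\mu=0$ and $x<x_1$. By the definition of $\Omega$,
$$\frac1H+\frac{\mathrm{Im}\,k}{X}=\frac{R\,(xT-\Omega)}{(x-1)\,Q}.$$
By Lemma 3, $xT-\Omega$ is concave on $[0,x_1)$. It vanishes at $1$ and $x_0$, so it is nonnegative between these points and nonpositive elsewhere. The function $R/(x-1)$ has the same sign pattern. Hence
$$\frac{\mathrm{Im}\,k}{X}\ge-\frac1H\qquad(0<x<x_1,\ x\ne1).\tag{14}$$

Now let $\omega_c$ be the first positive zero of $\mathrm{Re}\,k$, with $\omega_c=\infty$ if there is none. The phase of $1+j\omega T$ lies in $(0,\pi/2)$. The phase of $P$ increases from $0$, and equals $\pi/2$ at $\sqrt{x_0}$ and $3\pi/2$ at $\sqrt{x_1}$ if $x_1$ is finite. Therefore $\omega_c>\sqrt{x_0}$, and every finite $\omega\le\omega_c$ has $\omega^2<x_1$. If $\omega_c$ is finite, then $k(\omega_c)=-j|k(\omega_c)|$.

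For $\omega\le\omega_c$, both $k$ and $M_\mu$ have nonnegative real part, so
$$\mathrm{Re}(kM_\mu)\ge-\mathrm{Im}\,k\;\mathrm{Im}\,M_\mu .$$
We distinguish three ranges.

*Case $\omega<1$.* On $[0,1]$, $T$ is nonincreasing and $J/R$ is increasing, and they agree at $1$. So $\mathrm{Im}\,k\ge0$. Item 2 of Lemma 2 and (14) give $\mathrm{Re}(kM_\mu)\ge\mathrm{Im}\,k/X\ge-1/H$.

*Case $1<\omega\le\omega_c$.* Item 3 of Lemma 2 gives $0\le-\mathrm{Im}\,M_\mu\le1/X$. By (14), $\mathrm{Re}(kM_\mu)\ge\min\{0,\mathrm{Im}\,k/X\}\ge-1/H$.

*Case $\omega>\omega_c$.* At $\omega_c$, (14) reads $|k|/X\le1/H$. The function
$$\frac{|k|}X=\frac{\sqrt{1/x+T^2}}{(1-1/x)\sqrt Q}$$
is nonincreasing for $x\ge x_0$. Hence $|kM_\mu|\le|k|/X\le1/H$. ∎

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\bar h_i=\bar h$, and all agents use the same admissible polynomial $p$. If $\deg p=1$, then $\varepsilon^*=\infty$. If $\deg p\ge2$, then for every $N$ and every connected graph,*
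$$\varepsilon^*=\frac{2m\nu}{\bar h+\sqrt{\bar h^2+4m^2}},\tag{15}$$
*with $\nu$ and $m$ as in (9). At $\varepsilon=\varepsilon^*$, the costs $f_i(y)=\bar hy^2/2$ admit a sustained oscillation.*

**Proof.** If $\deg p=1$, then $P$ is itself a multiplier. With $\Pi_i=P$ and $\theta_i=0$, condition (5) is item 1 of Lemma 2. So every $\varepsilon$ is safe.

Let $\deg p\ge2$, and denote the right side of (15) by $\varepsilon_0$. The function $H$ decreases from $\infty$ to $0$ on $(0,\nu)$, and $H(\varepsilon_0)=\bar h$.

For $\varepsilon<\varepsilon_0$, we have $\mathrm{Re}\,P(j)=R(1)>0$ and $1/H(\varepsilon)<1/\bar h$. Give every agent the multiplier of Lemma 4, and take $\theta_i=1/H(\varepsilon)$. In an orthonormal eigenbasis of $L$, condition (5) becomes (13). By Lemma 1, $\varepsilon$ is safe.

For $\varepsilon=\varepsilon_0$ and $\omega=\nu/\varepsilon_0$, we have $P(j\omega)=jm$ and $\bar h=mX$. Hence $1+\bar hM_0/P=0$, and (4) holds with null vector $\mathbf 1$. ∎

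**Remark 2.** The agents may have different dynamics, disturbances and costs. Prescribing lower bounds on the $f_i''$ does not change (15), because the critical costs have constant curvature $\bar h$. The rate of convergence still depends on the graph.

**Remark 3.** Different relative degrees can be brought under Theorem 1 by a prefilter. Let $r\ge\max_i r_i$ and $p_i=(s+1)^{r_i}$, and replace $z_i$ in the formula for $u_i$ by $(1+\varepsilon s)^{r_i-r}z_i$. Then every $P_i$ equals $(1+\varepsilon s)^r$, and the proofs are unchanged. Formula (15) holds with $\nu=\tan\frac\pi{2r}$ and $m=\sec^r\frac\pi{2r}$.

## 5 Extension to Different Tracking Polynomials

We now return to (1) with different $p_i$. The matrix $\mathbf P$ need not commute with $L$, and $M$ is unbounded near $\omega=0$ and $\omega=1$. We therefore adjust the multipliers so that all the functions $\Pi_i/P_i$ agree at these two frequencies.

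If $r_i\ge2$, let $\ell_i=1/(m_i\nu_i)$, where $m_i$ and $\nu_i$ are given by (9) for $p_i$. If $r_i=1$, let $\ell_i=0$.

**Theorem 2.** *Let $\mathcal P$ be a finite set of monic Hurwitz polynomials. There are $\varepsilon_1,c>0$, depending only on $\mathcal P$, with the following properties. Under Assumptions 1 and 2, for every $N$, every graph, all $p_i\in\mathcal P$ and all $0<\varepsilon\le\varepsilon_1$:*

1. *$\varepsilon$ is safe if $c\,\varepsilon\bar h_i<1$ for all $i$.*
2. *If all $p_i$ are admissible, then $\varepsilon$ is safe if $(\ell_i\varepsilon+c\varepsilon^2)\bar h_i<1$ for all $i$.*
3. *$\varepsilon$ is not safe if $(\ell_i\varepsilon-c\varepsilon^2)\bar h_i>1$ for some $i$.*

*In particular, if all $p_i$ are admissible, $\bar h_i=\bar h$ and $\ell=\max_i\ell_i>0$, then*
$$\varepsilon^*=\frac1{\ell\bar h}+O(\bar h^{-2})\qquad(\bar h\to\infty),$$
*uniformly in $N$ and in the graph.*

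**Proof.** Throughout, $\varepsilon$ is small. The constants in $O(\cdot)$ depend only on $\mathcal P$, and in particular not on $\omega$.

*Initial multipliers.* For each $p\in\mathcal P$ choose $\Pi^0=(1+as)/(1+bs)$ as follows. If $p$ is admissible of degree at least two, use Lemma 4. Otherwise take $b=0$ and $a=J(1)/R(1)$, which gives $\Pi^0=P$ in degree one.

In all cases $a,b=O(\varepsilon)$. This is clear for the second choice, since $J(1)=O(\varepsilon)$ and $R(1)=1+O(\varepsilon^2)$. For the first choice, $Q'(x_0)\ge0$ gives $J'(x_0)/J(x_0)\ge-1/(2x_0)$. By (12), $T(x_0)\ge\gamma_0/(2x_0)$, which by scaling is a fixed positive multiple of $\varepsilon$. Hence $\beta\le1/(x_0T(x_0))=O(\varepsilon)$. As $\alpha=R(1)/J(1)-\beta$, we get $a-b=1/\alpha=O(\varepsilon)$ and $ab=\beta/\alpha=O(\varepsilon^2)$, as required.

Let $K^0(\omega)=\Pi^0(j\omega)/P(j\omega)$. For $n\le3$, its $n$th derivative is $O(\varepsilon^n)$ on $\mathbb R$, because this holds for both factors $(1+aj\omega)/P(j\omega)$ and $1/(1+bj\omega)$. Moreover $K^0(0)=1$ and
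$$K^0(\pm1)=\kappa_p:=\frac{\mathrm{Re}\,\Pi^0(j)}{R(1)},\qquad 1\le\kappa_p\le1+O(\varepsilon^2),$$
where we used $0<R(1)\le1$. Interpolating the real and imaginary parts at $-1,0,1$ gives
$$K^0(\omega)=1+(\kappa_p-1)\omega^2+O(\varepsilon^3)\,\omega(1-\omega^2).\tag{16}$$

Using (16) for $\omega\le1/\varepsilon$ and $K^0=O(1)$ for $\omega\ge1/\varepsilon$, we obtain $\mathrm{Im}\,K^0/X=O(\varepsilon)$. So
$$\theta^0\,\mathrm{Re}\,\Pi^0+\mathrm{Im}\,K^0/X\ge0\tag{17}$$
holds with some $0\le\theta^0=O(\varepsilon)$. In degree one we may take $\theta^0=0$. For other admissible $p$, (13) with $\mu=0$ allows $\theta^0=1/H=\varepsilon/(m\nu)+O(\varepsilon^3)$.

*Matching.* Let $\kappa=\max_{p\in\mathcal P}\kappa_p$ and define the multiplier
$$\Pi=\Pi^0+(\kappa-\kappa_p)\Gamma,\qquad\Gamma(j\omega)=R(1)\frac{2\omega^2}{1+\omega^2}+J(1)\,j\omega .$$
The function $W(\omega)=\Gamma(j\omega)/P(j\omega)$ and its first three derivatives are $O(1)$. Also $W(0)=0$ and $W(\pm1)=1$. As before, $W=\omega^2+O(1)\,\omega(1-\omega^2)$. This estimate for $\omega\le2$, together with boundedness for $\omega\ge2$, gives $\mathrm{Im}\,W/X=O(1)$.

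Since $0\le\kappa-\kappa_p=O(\varepsilon^2)$, (16) and (17) show that $K_i=\Pi_i/P_i$ satisfies
$$K_i=1+(\kappa-1)\omega^2+D_i,\qquad D_i=O(\varepsilon^2)\,\omega(1-\omega^2),$$
$$\theta_i^0\,\mathrm{Re}\,\Pi_i+\mathrm{Im}\,K_i/X\ge-O(\varepsilon^2).$$
With $D=\mathrm{diag}(D_i)$, we can write
$$\mathrm{He}\big(\mathrm{diag}(K_i)M\big)=\big(1+(\kappa-1)\omega^2\big)\mathrm{He}\,M+\mathrm{diag}\Big(\frac{\mathrm{Im}\,K_i}X\Big)+\mathrm{He}\big(D(M-M_0I)\big).$$
By items 1 and 4 of Lemma 2, the first term is positive semidefinite and the last has spectral norm $O(\varepsilon^2)$. Since $\mathrm{Re}\,\Pi_i\ge1$, condition (5) holds with $\theta_i=\theta_i^0+O(\varepsilon^2)$. Lemma 1 now gives items 1 and 2.

*Necessity.* Let agent $i$ be as in item 3, so that $r_i\ge2$. Give it a quadratic cost of curvature $h$, and give all other agents a small curvature $\sigma>0$. Let $\Sigma$ be the diagonal matrix of curvatures with its $i$th entry replaced by zero. The determinant in (4) equals
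$$\det(I+\mathbf P^{-1}M\Sigma)\,(1+hZ_\sigma),\qquad Z_\sigma=\big[(I+\mathbf P^{-1}M\Sigma)^{-1}\mathbf P^{-1}M\big]_{ii}.$$

Consider the interval $|\omega-\nu_i/\varepsilon|\le1$. There $Z_\sigma\to M_{ii}/P_i$ uniformly as $\sigma\to0$, and $M_{ii}=1/(j\omega)+O(\varepsilon^3)$ by item 4 of Lemma 2. So for small enough $\sigma$,
$$Z_\sigma=\varepsilon\,\psi(\varepsilon\omega)+O(\varepsilon^3),\qquad\psi(\tau)=\frac{p_i(0)}{j\tau\,p_i(j\tau)} .$$
We have $\psi(\nu_i)=-\ell_i$, and $\mathrm{Im}\,\psi$ has a simple zero at $\nu_i$. Hence $\mathrm{Im}\,Z_\sigma$ has opposite signs at the two ends of the interval. At some frequency in between, $Z_\sigma$ is real and equals $-\ell_i\varepsilon+O(\varepsilon^2)$. For $c$ large enough, $h=-1/Z_\sigma$ lies in $(0,\bar h_i)$, and (4) holds. This proves item 3.

The last assertion follows by solving the inequalities in items 2 and 3 for $\varepsilon$. ∎

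## 6 Examples

The first example applies Theorem 1. The other three show how its conclusion can fail outside its hypotheses. In these three we take $\varepsilon=1$, which lies below the value (15) exactly when $\bar h<H(1)$.

*Example 1 (rendezvous).* Each coordinate of the robots in [1, Example 1] has $p=s^2+8s+4$ and $\bar h=1$. Here $\nu=2$ and $m=4$, so
$$\varepsilon^*=(\sqrt{65}-1)/4\approx1.766 .$$
The value $\varepsilon=1$, simulated in [1] for four robots, is therefore safe for any number of robots on any connected graph. Since $H(1)=6$, it remains safe for every $\bar h<6$ and fails for $\bar h=6$.

*Example 2 (a resonant cubic).* Without admissibility, quadratics need not be the worst costs. The mechanism is a harmonic resonance, as in other counterexamples to Kalman's conjecture [11, 16].

Choose a smooth $\phi$ with $\frac12\le\phi'\le\frac32$ and $\phi(y)=y+y^2/10$ on $[-2,2]$. For small $\delta>0$ and real parameters $w,a,b,c$, let
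$$\omega^2=1+\delta w,\qquad p(s)=(s+a)(s^2+\delta bs+4\omega^2+\delta c),\qquad f_i'=\frac{\delta\phi}{p(0)},\qquad d_i=0 .$$
On any graph, the disturbance-free solutions in which all agents move identically are described by
$$(\partial^2+1)p(\partial)y+\delta\,\partial\phi(y)=0 .$$

We seek $y=\cos\omega t+\sin2\omega t+Y(\omega t)$, where $Y$ is continuous, $2\pi$-periodic and contains only harmonics $|n|\ge3$. The equations for these harmonics read $Y=\delta\,\mathcal T\phi(y)$, where the Fourier multiplier $\mathcal T$ has symbol $O(n^{-4})$. By the implicit function theorem, they have a solution $Y=O(\delta)$ that is continuously differentiable in $(\delta,w,a,b,c)$.

After division by $\delta$, the equations for the first two harmonics reduce at $\delta=0$ to
$$3w(a+j)=\tfrac1{10}+j,\qquad3(a+2j)(c+2jb)=2j-\tfrac1{10}.$$
Their solution is
$$w=\tfrac13,\qquad a=\tfrac1{10},\qquad b=\frac{2a}{3(a^2+4)},\qquad c=\frac{4-a^2}{3(a^2+4)} .$$
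The Jacobian in $(w,a,b,c)$ is block triangular and nonsingular. So for every small $\delta>0$ we obtain a Hurwitz cubic $p$ and a nonconstant periodic solution.

For this cubic, $x_0=4+O(\delta)$ and $p(0)J(x_0)=\delta b(a+4/a)+O(\delta^2)$. Hence $p(0)H(1)=2\delta+O(\delta^2)$, while $p(0)\bar h=\frac32\delta$. Thus $\bar h<H(1)$, and yet $\varepsilon=1$ is not safe.

*Example 3 (two different polynomials).* Join two agents by an edge of weight one. Let
$$p_1=s+\tfrac1{22},\quad\bar h_1=\tfrac{149}2,\qquad p_2=s^2+s+\tfrac{15}4,\quad\bar h_2=\tfrac{13}{18}.$$
The first polynomial has degree one, and the second has $H(1)=11/15>\bar h_2$. By Theorem 1, $\varepsilon=1$ is safe for every network made of copies of either agent.

For the mixed pair with curvatures $h_i=\bar h_i$, however, at $\omega=2$ we have
$$M^{-1}+\mathrm{diag}\Big(\frac{h_i}{P_i}\Big)=\begin{bmatrix}\frac1{1+5j}&0\\0&\frac{-1}{3+3j}\end{bmatrix}+\frac{1+j}4\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
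This matrix annihilates $(1+5j,\,3+3j)^{\mathrm T}$, so (4) holds. The threshold of a mixed network can thus be smaller than all the individual thresholds.

*Example 4 (the consensus gain).* Replace $-L\lambda$ in the equation for $\dot\lambda$ by $-k_PL\lambda$, with $k_P>0$. We claim that Theorem 1 remains true if and only if $k_P\ge1$. The generator of [1] therefore lies exactly on the boundary.

Lemma 1 and items 1 and 2 of Lemma 2 keep their proofs, while (8) becomes
$$\frac1{M_\mu}=jX+\frac{k_P\rho+j\rho^2(\rho^2+k_P^2-1)}{\omega\,[k_P^2\rho^2+(1-\rho^2)^2]} .$$
For $k_P\ge1$, item 3 of Lemma 2 follows. So does Theorem 1, whose proof does not use item 4.

For $k_P<1$, fix $\rho>0$ with $\rho^2<1-k_P^2$. Take $\omega=\nu$ large and a graph with Laplacian eigenvalue $\mu=\rho\nu$. Then $1/M_\mu=c_1/\nu+j(X-c_2/\nu)$ with fixed $c_1,c_2>0$. Hence $-\mathrm{Im}\,M_\mu(j\nu)>1/X$ for large $\nu$, and we can choose $\chi\in(0,X)$ with $1+\chi\,\mathrm{Im}\,M_\mu(j\nu)<0$.

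Let $p=s^2+\delta s+\nu^2$, and give all agents the curvature $\bar h=\delta\chi/\nu$. This is less than $H(1)=\delta X/\nu$. The equation $p(s)+\nu^2\bar hM_\mu(s)=0$ has a root near $j\nu$ with real part
$$-\tfrac\delta2\big(1+\chi\,\mathrm{Im}\,M_\mu(j\nu)\big)+O(\delta^2).$$
This is positive for small $\delta>0$, so $\varepsilon=1$ is not safe.

## 7 Conclusions

For a common admissible tracking polynomial and a common curvature bound, the real-time-gradient controller of [1] has the same high-gain threshold on every connected undirected graph. It equals the threshold of a single agent with the steepest quadratic cost. For different Hurwitz polynomials from a finite set, a graph-independent tuning still exists, and in the admissible case it is asymptotically exact for large curvature. We have not determined the exact threshold of general mixed networks at finite curvature, or the largest class of polynomials for which (15) holds.
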